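# A Short Proof of Exact Recovery with Haar Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Haar nuclear norm (HNN) of Xu, Yu, Peng, Cao and Meng comes with two exact recovery theorems, one for robust principal component analysis and one for matrix completion. The standard proofs of such theorems build a dual certificate through many rounds of random corrections. This paper proves both theorems without a certificate. If recovery fails, the random index set carries the wrong share of the weighted $\ell_1$ mass of the error, and an elementary comparison lemma reduces this event to two tail bounds for sums of independent variables. For robust principal component analysis, the argument also saves a logarithm in the rank condition and lets the corruptions be chosen after their locations are known.

**Index Terms:** Haar nuclear norm, robust principal component analysis, matrix completion, symmetrization.

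## I. Introduction

Image restoration asks for a clean image $X_0$ given a corrupted or incomplete copy. Xu et al. [1] regularize this problem with the HNN, which adds up the nuclear norms of the four Haar sub-bands. Their robust principal component analysis model (HNN-RPCA) and matrix completion model (HNN-MC) are

$$\min_{X,E}\ \|X\|_{\rm HNN}+\lambda\|E\|_1\quad\text{s.t.}\quad X+E=X_0+E_0, \tag{1}$$

and

$$\min_X\ \|X\|_{\rm HNN}\quad\text{s.t.}\quad \mathscr P_\Omega X=\mathscr P_\Omega X_0. \tag{2}$$

Here $\Omega$ is a random set of entries. It supports the corruption $E_0$ in (1) and is the observed set in (2). The projection $\mathscr P_\Omega$ sets all other entries to zero. The main theoretical results of [1], its Theorems 8 and 9, state that both models recover an incoherent $X_0$ exactly with high probability.

The usual proofs of such results have several layers. One shows that sampling is nearly isometric on a tangent space, proves an optimality criterion for approximate dual certificates, and constructs a certificate from logarithmically many batches of samples. Corruptions require a further reduction to random signs. This paper dispenses with these steps. Its contributions are as follows.

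(1) A comparison lemma controls the weighted $\ell_1$ mass that $\Omega$ captures from all possible errors at once.

(2) With constant weights, the lemma gives the HNN-RPCA theorem, with $\log n$ in place of $\log^2 n$ and simultaneously for every corruption supported on $\Omega$.

(3) With weights defined by a deterministic geometric series, it gives the HNN-MC theorem. As in [1], no joint incoherence is assumed for this theorem.

The only outside estimates used are Bernstein's inequality and the standard net bound for the spectral norm.

## II. Related Work

### A. Proofs by dual certificates

*1) Matrix completion:* Candès and Recht [2] introduced the certificate method for this problem. The golfing scheme of Gross [3], used by Recht [4], shortened the analysis and remains the textbook proof [5]. Chen [6] removed joint incoherence by following the row and column norms of the golfing residuals. Hariri [7] and Yan et al. [8] recently reached the optimal sample size $O(\mu rn\log n)$ for the ordinary nuclear norm. They analyze their certificates by trace moments and by U-statistics, respectively.

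*2) Robust principal component analysis:* Candès, Li, Ma and Wright [9] combine golfing with a least-squares certificate and a derandomization of signs. Li [10] treats corrupted and missing entries together, also by golfing. Peng et al. [11] adapt the certificate method to nuclear norms of transformed matrices. The proofs for [1] are deferred to a supplement that we have not seen, so our comparison is with the arguments listed here.

### B. Sampling of $\ell_1$ norms

Our method comes from the theory of embedding subspaces of $L_1$ [12]. Its closest ancestor is the proof of Cohen and Peng [13, Sec. 8], which symmetrizes, removes absolute values, and bounds the resulting linear process through a projection. Removing the absolute values is an instance of the contraction principle [14, Thm. 4.12]; we prove the variant we need directly.

Elsener and van de Geer [15] use symmetrization and contraction to obtain error bounds in noisy completion. Gong, Lai and Ma [16] study the sampled $\ell_1$ mass on the tangent space by generic chaining, for a nonconvex model with rank up to about $\sqrt n$.

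The step added here is to pass from a subspace to a weighted cone that contains every possible recovery error. The weights for completion combine the iteration of Rubio de Francia [17] with Chen's idea of following row and column norms.

## III. Preliminaries

### A. Haar transform and Haar nuclear norm

An image has $M\times N$ pixels and $S$ channels, with $M$ and $N$ even. Put

$$n_1=MN/4,\quad n_2=S,\quad n=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad d=4n_1n_2 .$$

We index the $d$ entries by $a=(k,s,l)$, where $k\le n_1$ labels a $2\times2$ block of pixels, $s\le4$ a position in the block, and $l\le n_2$ a channel. Standard basis elements are written $e_a,e_k,e_l$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral or Euclidean norm.

**Definition 1 (HNN [1]).** The Haar sub-bands of $X$ are the $n_1\times n_2$ matrices

$$\mathscr F_i(X)_{kl}=\sum_{s=1}^4\theta_{is}X_{ksl},\qquad i=1,\dots,4,$$

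where $(\theta_{is})$ is the orthogonal $4\times4$ matrix of the 2-D Haar transform, with entries $\pm\frac12$. The HNN is $\|X\|_{\rm HNN}=\sum_i\|\mathscr F_i(X)\|_*$.

The transform is orthogonal for each fixed $(k,l)$. Consequently,

$$\langle G,X\rangle\le\|G\|_\circ\|X\|_{\rm HNN},\qquad\text{where }\ \|G\|_\circ=\max_i\|\mathscr F_i(G)\|. \tag{3}$$

### B. Probabilistic tools

*1) Bernstein's inequality* [18, Thm. 1.6]: Let $Y_b$ be independent centered $d_1\times d_2$ random matrices with $\|Y_b\|\le R$. Suppose that $\sum_b\mathbb EY_bY_b^T$ and $\sum_b\mathbb EY_b^TY_b$ have norm at most $\nu$. Then, for $u>0$,

$$\mathbb P\Big(\Big\|\sum_bY_b\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\nu+Ru/3}\Big). \tag{4}$$

*2) Nets* [19, Secs. 4.2 and 4.4]: There are sets $\mathcal N_j$ of at most $9^j$ unit vectors in $\mathbb R^j$ such that every $n_1\times n_2$ matrix $A$ satisfies

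$$\|A\|\le2\max\{x^TAy:\ x\in\mathcal N_{n_1},\ y\in\mathcal N_{n_2}\}. \tag{5}$$

*3) Sampling models:* We write $\Omega\sim{\rm Ber}(p)$ if each entry is included independently with probability $p$. For an integer $m$ and $p=m/d$, the most likely size of $\Omega$ is $m$, and given this size $\Omega$ is uniform. Hence every event $\mathcal A$ satisfies

$$\mathbb P_{\text{uniform of size }m}(\mathcal A)\le(d+1)\,\mathbb P_{{\rm Ber}(m/d)}(\mathcal A). \tag{6}$$

## IV. Weighted $\ell_1$ Comparison

### A. Motivation

Take singular value decompositions $\mathscr F_i(X_0)=U_i\Sigma_iV_i^T$, where $U_i$ and $V_i$ have at most $r$ orthonormal columns. Zero singular values are allowed. The orthogonal projection onto the $i$-th tangent space is

$$\mathscr P_i(Z)=U_iU_i^TZ(I-V_iV_i^T)+ZV_iV_i^T. \tag{7}$$

The two terms have orthogonal row spaces. Define an image $D$ and an orthogonal projection $\mathscr P$ on images by

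$$\mathscr F_i(D)=U_iV_i^T,\qquad \mathscr F_i(\mathscr PX)=\mathscr P_i(\mathscr F_i(X)),$$

and let $\mathscr P^\perp=I-\mathscr P$. The usual subgradient inequality reads

$$\|X_0+H\|_{\rm HNN}\ge\|X_0\|_{\rm HNN}+\langle D,H\rangle+\|\mathscr P^\perp H\|_{\rm HNN}. \tag{8}$$

To verify it, let $\tilde U_i\tilde\Sigma_i\tilde V_i^T$ be a compact singular value decomposition of $\mathscr F_i(\mathscr P^\perp H)$. Its singular vectors are orthogonal to $U_i$ and $V_i$, so $U_iV_i^T+\tilde U_i\tilde V_i^T$ has norm at most one. Pair this matrix with $\mathscr F_i(X_0+H)$ and sum over $i$.

By (8), a competitor $X_0+H$ can match the true solution only if $\mathscr P^\perp H$ is small. In (2), such an $H$ has no mass on $\Omega$. In (1), we will see that it has at least a quarter of its $\ell_1$ mass there. Both possibilities are excluded if $\Omega$ captures about its expected share of the mass.

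### B. The comparison lemma

**Definition 2.** For deterministic weights $w_a>0$, let

$$\|H\|_w=\sum_aw_a|H_a|,\qquad \mathcal K_w=\{H:\ \|H\|_w=1,\ \|\mathscr P^\perp H\|_{\rm HNN}\le1\}.$$

Let $\delta_a$ and $\delta_a'$ be the indicators of $\Omega\sim{\rm Ber}(p)$ and of an independent copy. Put

$$\xi_a=\delta_a-\delta_a',\qquad G_a=w_a\xi_a.$$

The $\xi_a$ are independent and symmetric, with $|\xi_a|\le1$ and $\mathbb E\xi_a^2\le2p$.

**Lemma 3 (Comparison).** For every $u>0$,

$$\mathbb P\Big(\exists H\in\mathcal K_w:\ \big|\|\mathscr P_\Omega H\|_w-p\big|\ge3u\Big)\le\frac2u\Big[\mathbb P\Big(\max_a\frac{|(\mathscr PG)_a|}{w_a}>u\Big)+\mathbb P\big(\|G\|_\circ>u\big)\Big].$$

*Proof.* Throughout, $H$ ranges over $\mathcal K_w$, which we may assume nonempty.

*Symmetrization.* Let

$$Z=\sup_H\Big|\sum_a(\delta_a-p)w_a|H_a|\Big|,\qquad Z'=\sup_H\Big|\sum_aG_a|H_a|\Big|.$$

The event in the lemma implies $Z\ge3u$. We have $Z\le\mathbb E[Z'\mid\delta]$ and $Z'\le1$. Markov's inequality, Jensen's inequality and the symmetry of $G$ give

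$$u\,\mathbb P(Z\ge3u)\le\mathbb E(Z-2u)_+\le\mathbb E(Z'-2u)_+\le\mathbb P(Z'>2u)\le2\,\mathbb P\Big(\exists H:\sum_aG_a|H_a|>2u\Big).$$

*Removing the absolute values.* Replace $|H_a|$ by $H_a$ in the last event, one index $a$ at a time. We claim that no replacement lowers its probability. Condition on $g=|G_a|$ and on all other coordinates of $G$, so that only the fair sign of $G_a$ is random. Let $f(H)$ be the sum of the other terms, whether already replaced or not.

- If the old event holds for both signs, some $H$ has $f(H)-g|H_a|>2u$. Then $f(H)\pm gH_a>2u$ for both signs.
- If it holds for just one sign, some $H$ has $f(H)+g|H_a|>2u$. Then $f(H)\pm gH_a>2u$ for at least one sign.

This proves the claim. The last probability is therefore at most $\mathbb P(\exists H:\langle G,H\rangle>2u)$.

*Splitting.* By (3) and Definition 2,

$$\langle G,H\rangle=\langle\mathscr PG,H\rangle+\langle G,\mathscr P^\perp H\rangle\le\max_a\frac{|(\mathscr PG)_a|}{w_a}+\|G\|_\circ .$$

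If the left side exceeds $2u$, one of the two terms on the right exceeds $u$. ∎

## V. Recovery Guarantees

The incoherence conditions of [1], with $\mu,r\ge1$, require for all $i,k,l$ that

$$\|U_i^Te_k\|^2\le\frac{\mu r}{n_1},\qquad\|V_i^Te_l\|^2\le\frac{\mu r}{n_2}, \tag{9}$$

$$\|U_iV_i^T\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}. \tag{10}$$

Condition (10) is called joint incoherence. When $U_i$ has exactly $r$ columns, as in [1], the bound $\mu\ge1$ follows by summing (9) over $k$.

**Theorem 4 (HNN-RPCA).** There are numerical constants $\rho_s,c>0$ with the following property. Assume (9) and (10), let $\Omega$ be uniform among the sets of size $m$, and suppose that

$$\mu r\log n\le n_{(2)},\qquad m\le\rho_sn_1n_2.$$

Then, with probability at least $1-cn^{-10}$, for every $E_0$ supported in $\Omega$ the pair $(X_0,E_0)$ is the unique solution of (1) with $\lambda=4/\sqrt n$.

**Theorem 5 (HNN-MC).** Assume (9) and $n\ge2$. Let $\Omega$ be either uniform among the sets of size $m$ or distributed as ${\rm Ber}(m/d)$. If

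$$m\ge10^4\mu r\,n^{5/4}\log n,$$

then $X_0$ is the unique solution of (2) with probability at least $1-480n^{-10}$.

Theorem 8 of [1] assumes ${\rm rank}(X_0)\le\rho_rn_2\mu^{-1}(\log n)^{-2}$, with $X_0$ viewed as an $MN\times S$ matrix. There $n_2$ must be read as the smaller dimension, since otherwise the statement is false (Section VI-D). Each sub-band is a left multiple of $X_0$ and so has rank at most ${\rm rank}(X_0)$. Theorem 4 therefore gives that result with $\rho_r=1$.

Theorem 5 gives Theorem 9 of [1], with a smaller failure probability than the $c_1n^{-3}\log n$ stated there. It applies whether $m$ denotes the expected or the realized size of the Bernoulli sample, because a Bernoulli sample of given size is uniform.

## VI. Proofs

### A. Consequences of incoherence

Set $\kappa=\mu r/n_{(2)}$, so that $\kappa\ge1/n$, and let $P_{ab}=\langle\mathscr Pe_a,\mathscr Pe_b\rangle$ be the matrix of $\mathscr P$. For $a=(k,s,l)$ we have $\mathscr F_i(e_a)=\pm\frac12e_ke_l^T$. By (7), (9) and the Cauchy–Schwarz inequality,

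$$\sum_bP_{ab}^2=\|\mathscr Pe_a\|_F^2=\frac14\sum_i\|\mathscr P_i(e_ke_l^T)\|_F^2\le2\kappa,\qquad|P_{ab}|\le2\kappa. \tag{11}$$

Inverting the Haar transform and using (9) again gives

$$\|D\|_\infty\le2\max_i\|U_iV_i^T\|_\infty\le2\kappa. \tag{12}$$

### B. Proof of the HNN-RPCA theorem

Taking $c\ge2^{10}$, we may assume $n\ge3$, so that $\kappa\le1/\log n\le1$. Then (10) and (12) give $\|D\|_\infty\le2\sqrt{\kappa/n}\le\lambda/2$. Choose the constant weights $w_a=2\lambda$.

Suppose that, for some $E_0$ supported in $\Omega$ and some $H\ne0$, the objective at $(X_0+H,E_0-H)$ is no larger than at $(X_0,E_0)$. Combining (8) with

$$\|E_0-H\|_1\ge\|E_0\|_1+\|H\|_1-2\|\mathscr P_\Omega H\|_1$$

yields

$$\|\mathscr P^\perp H\|_{\rm HNN}+\tfrac14\|H\|_w\le\|\mathscr P_\Omega H\|_w .$$

This inequality is homogeneous, and its right side is at most $\|H\|_w$. Failure for any $E_0$ thus implies

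$$\exists H\in\mathcal K_w:\quad\|\mathscr P_\Omega H\|_w\ge\tfrac14. \tag{13}$$

To bound the probability of (13), put $\sigma^2=2^{-20}$ and fix $p_0\in(0,\frac1{16}]$ such that

$$1+2p_0(\cosh t-1)\le e^{\sigma^2t^2/2}\qquad\text{for all real }t.$$

Such a $p_0$ exists because the even function $(e^{\sigma^2t^2/2}-1)/(\cosh t-1)$ is positive and continuous for $t>0$, with limits $\sigma^2$ at zero and $\infty$ at infinity. Set $\rho_s=4p_0$ and consider $\Omega\sim{\rm Ber}(p)$ with $p=m/d\le p_0$. Then

$$\mathbb Ee^{t\xi_a}=1+2p(1-p)(\cosh t-1)\le e^{\sigma^2t^2/2}.$$

By independence and the exponential Markov inequality, every fixed $A\neq0$ and $t>0$ satisfy

$$\mathbb P(\langle\xi,A\rangle>t)\le\exp\big(-2^{19}t^2/\|A\|_F^2\big). \tag{14}$$

Apply Lemma 3 with $u=\frac1{16}$, noting that $\frac14-p\ge3u$. For its first term, $(\mathscr PG)_a/w_a=\langle\xi,\mathscr Pe_a\rangle$. By (11) and (14), that term is at most $2de^{-1024/\kappa}\le2dn^{-1024}$.

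For the second term, $\|G\|_\circ>u$ means $\|\xi\|_\circ>\sqrt n/128$. By (5), one of at most $4\cdot81^n$ fixed linear forms $x^T\mathscr F_i(\xi)y$ then exceeds $\sqrt n/256$. Each form equals $\langle\xi,A\rangle$ with $\|A\|_F=1$. By (14), the second term is at most $4\cdot81^ne^{-8n}\le4e^{-3n}$.

By (6), the probability of (13) in the uniform model is at most

$$32(d+1)\big(2dn^{-1024}+4e^{-3n}\big).$$

Since $d\le4n^2$, this is at most $cn^{-10}$ for a numerical constant $c$. ∎

### C. Proof of the HNN-MC theorem

Put $p=m/d$ and $\beta=\kappa n^{1/4}$. The hypothesis reads $p\ge2500\beta\log n$, so $1/n\le\kappa\le\beta\le p\le1$.

Without (10), some entries of $D$ may be large, and the weights must follow them. Call the set of entries with a given $k$ a *row*, and the set with a given $l$ a *column*. Each has at most $4n$ elements. For a nonnegative image $v$, let $\Lambda(v)$ be its largest row or column sum. Squares and square roots of images are taken entrywise.

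**Lemma 6 (Weights).** If (9) holds and $\beta\le1$, there are weights such that, for all $a$,

$$|D_a|\le w_a,\qquad\kappa n^{-1/4}\le w_a\le4\kappa,\qquad\sum_bP_{ab}^2w_b^2\le4\kappa w_a^2,\qquad\Lambda(w^2)\le16\beta.$$

*Proof.* Define $(Kv)_a=\sum_bP_{ab}^2v_b$. We first show that, for $v\ge0$,

$$\|Kv\|_\infty\le2\kappa\|v\|_\infty,\qquad\Lambda(Kv)\le2\kappa\Lambda(v). \tag{15}$$

The first bound follows from (11). For the second, fix a row $k$ and an entry $b=(k',s',l')$. By (7) and (9),

$$\sum_{a\in\text{row }k}P_{ab}^2=\frac14\sum_i\big\|e_k^T\mathscr P_i(e_{k'}e_{l'}^T)\big\|^2\le\frac14\sum_i(U_iU_i^T)_{kk'}^2+\kappa\mathbf 1_{\{k=k'\}}.$$

The right side depends on $b$ only through $k'$, and its sum over $k'$ is at most $2\kappa$. Multiplying by $v_b$ and summing over $b$ bounds the $k$-th row sum of $Kv$ by $2\kappa\Lambda(v)$. Columns are handled by exchanging the roles of $U_i$ and $V_i$. This proves (15).

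Now set

$$v^0_a=D_a^2+\kappa^2n^{-1/2},\qquad v=\sum_{j\ge0}\Big(\frac K{4\kappa}\Big)^jv^0,\qquad w=\sqrt v.$$

By (12), $\|v^0\|_\infty\le5\kappa^2$. The $k$-th row sum of $D^2$ is $\sum_i\|U_i^Te_k\|^2\le4\kappa$, and likewise for columns. Hence $\Lambda(v^0)\le4\kappa+4\beta^2\le8\beta$.

By (15), the series converges, with $\|v\|_\infty\le10\kappa^2$ and $\Lambda(v)\le16\beta$. Finally, $v=v^0+Kv/(4\kappa)$ gives both $v\ge v^0$ and $Kv\le4\kappa v$. These inequalities give all the claims. ∎

*Proof of Theorem 5.* Use these weights. If recovery fails, some $H\ne0$ has $\mathscr P_\Omega H=0$ and $\|X_0+H\|_{\rm HNN}\le\|X_0\|_{\rm HNN}$. By (8),

$$\|\mathscr P^\perp H\|_{\rm HNN}\le-\langle D,H\rangle\le\|H\|_w.$$

After scaling, $H\in\mathcal K_w$ and $\|\mathscr P_\Omega H\|_w=0$. Failure therefore implies the event of Lemma 3 with $u=p/3$.

The two terms in that lemma concern the sums

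$$\frac{(\mathscr PG)_a}{w_a}=\sum_b\xi_bP_{ab}\frac{w_b}{w_a},\qquad\mathscr F_i(G)=\sum_{b=(k,s,l)}\xi_bw_b\theta_{is}e_ke_l^T.$$

By (11) and Lemma 6, the first sum has terms bounded by $2\kappa\cdot4n^{1/4}=8\beta$ and variance at most $8p\kappa$. The second has terms of norm at most $2\kappa$. Its two variance matrices are diagonal, with entries at most $2p\cdot\frac14\Lambda(w^2)\le8p\beta$.

Thus (4) applies to both sums with $R=8\beta$ and $\nu=8p\beta$, and its exponent is

$$\frac{p^2/18}{8p\beta+8p\beta/9}=\frac p{160\beta}\ge15\log n.$$

Take a union bound over the $d$ entries and the four sub-bands. Lemma 3 then bounds the failure probability under ${\rm Ber}(p)$ by

$$\frac6p\,(2d+8n)\,n^{-15}\le96n^{-12}.$$

By (6), the uniform model costs a further factor of at most $d+1\le5n^2$. ∎

### D. Discussion

*1) The smaller dimension in the rank condition:* The quantity $n_{(2)}$ cannot be replaced by $n_2$ when $n_2>n_1$, even with $\log^2n$. Take $M=N=2$, and let $X_0$ equal one at the first pixel of every channel and zero elsewhere. Then (9) and (10) hold with $\mu=r=1$. For large $S$, the conditions printed in [1] also hold with $m=1$.

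Each sub-band is a nonzero row vector, so the HNN is differentiable at $X_0$ with gradient $D$, and $\|D\|_\infty\le2/\sqrt S=\lambda/2$. For any $E_0\ne0$, the objective along $(X_0+tE_0,(1-t)E_0)$ has derivative

$$\langle D,E_0\rangle-\lambda\|E_0\|_1<0$$

at $t=0$. Recovery therefore always fails in this example. The convention $n_1\ge n_2$, which [1] states for completion, is needed for its RPCA theorem as well.

*2) Completion under joint incoherence:* If (10) also holds, Lemma 6 can be skipped. The constant weights $w_a=2\sqrt{\kappa/n}$ satisfy $|D_a|\le w_a\le2\kappa$, $Kw^2\le2\kappa w^2$ and $\Lambda(w^2)\le16\kappa$. Since $w_b/w_a=1$, the proof of Theorem 5 runs with $\beta=\kappa$. Its conclusion then holds for $m\ge10^4\mu rn\log n$.

*3) Limitations:* The constants have not been optimized, and the value of $\rho_s$ obtained here is very small. Under (9) alone, Theorem 5 keeps the sample size of [1], which exceeds the bounds known for the ordinary nuclear norm [6]–[8].

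## VII. Conclusion

This paper derives both HNN recovery theorems from one comparison between a sampled weighted $\ell_1$ norm and a linear random process. Each theorem then needs only a choice of weights and two tail bounds. No dual certificate, sample splitting or isometry estimate on the tangent space is used. It remains to be seen whether the same comparison can reach the optimal completion rate without joint incoherence.
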